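# A CHORD PROOF OF THE CURVATURE ERROR RECURRENCE IN BEHAVIORAL CLONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that copies an expert's steps with small errors drifts away from the expert, at a rate that depends on the geometry of the state space. For constant curvature, Anonymous (2027) describes this drift by a local squared-error recurrence, proved with two Jacobi-field computations and a second-order expansion of Riemannian distance. We prove the same theorem by expanding the square of one vector: the ambient chord between the two next states. The inherited error is an exact two-coordinate calculation, the fresh error is the derivative of an explicit function, and the cross term is linear. The proof covers every dimension and curvature in the original statement, treats spheres and hyperbolic spaces together, and gives a slightly smaller remainder. For rotation-invariant noise on these spaces, the same expansion gives an exact recurrence at every separation.

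## 1 INTRODUCTION

A policy trained by behavioral cloning (BC) acts from states produced by its own earlier actions, so its mistakes can compound (Ross & Bagnell, 2010). Anonymous (2027), henceforth the *source paper*, isolates the geometric part of this effect. Its learner repeats the expert's action by parallel transport and adds noise of size $\varepsilon$. Its main result, Theorem 4 there, states that the tracking error $e_t$ satisfies

$$\mathbb E[e_{t+1}^2\mid e_t]=\beta_{\det}\,e_t^2+\sigma_{\rm noise}^2\,\varepsilon^2+O(e_t^3+e_t\varepsilon^2+\varepsilon^3), \tag{1}$$

with explicit coefficients. Whether $\beta_{\det}$ is below, equal to, or above $1$ depends on the sign of the curvature.

That proof works with geodesic distance throughout. It solves the Jacobi equation under two initial conditions and converts the solutions into endpoint distances. Squared geodesic distance is not a quadratic form, so combining the two contributions takes a further proposition, based on its gradient and Hessian in normal coordinates. This raises a question: *can the error be measured so that the contributions combine by algebra alone?*

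Squared chord length does this. It is a quadratic form in the ambient space of the sphere or hyperboloid, and it differs from squared geodesic distance only at fourth order.

This paper contributes:

- **An elementary proof of the full recurrence.** Sections 3.2 and 3.3 prove (1), with $e_t^4$ in place of $e_t^3$. They use no Jacobi equation, curvature tensor, or Hessian of distance.
- **An exact recurrence as a by-product.** On the sphere and hyperboloid with rotation-invariant noise, the mean squared chord obeys an affine recurrence with no remainder. The main proof does not depend on this addition.

## 2 RELATED WORK

**Intrinsic analyses.** The model, the recurrence, its consequences, and the split into inherited and fresh error are due to the source paper. Its Appendices A.1–A.4 contain the only earlier proof of (1) known to us. Without noise, the model is the parallel-transport coupling of two geodesic random walks. Ollivier (2009, Proposition 6) gives the small-step distance expansion for this coupling. Mangoubi & Smith (2018) study longer steps through Jacobi fields and Rauch comparison.

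**Ambient computations.** The closest precedent for our method is Schär & Stier (2023, proof of Theorem 4.1). They couple two walks on the sphere by a plane rotation, compute the resulting chord exactly, and obtain the factor $\cos^2v+\sin^2v/d$. The spherical case of the identity in our Lemma 1 is their calculation. Its hyperbolic case with a perpendicular step is the classical formula for the summit of a Saccheri quadrilateral. Pascu & Popescu (2015) construct Brownian couplings extrinsically and find exact exponential laws for the sine or hyperbolic sine of half the distance. They also observe that the hyperbolic distance itself then grows only linearly. These results do not include the learner's action error. Our contribution is to bring that error into the chord calculation, where it no longer requires a separate geometric estimate of the cross term.

## 3 THEORY

### 3.1 Setup

Let $M$ be a complete connected Riemannian manifold of dimension $d\ge2$ and constant curvature $\kappa$. Fix a step size $v>0$. The expert and the learner move by

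$$s^*_{t+1}=\exp_{s_t^*}(a_t),\qquad \hat s_{t+1}=\exp_{\hat s_t}(\Gamma a_t+\xi_t),\qquad |a_t|=v,$$

where $\Gamma$ is parallel transport along a minimizing geodesic between the current states. This is the source paper's $L=0$ model. Put $e_t=\operatorname{dist}(s_t^*,\hat s_t)$. Let $\mathcal F_t$ be the history before $a_t$ is drawn, including both current states and the connecting geodesic. There are two probabilistic assumptions.

- **Direction averaging.** Given $\mathcal F_t$, the direction of $a_t$ is uniform.
- **Noise.** Given $\mathcal F_t$ and $a_t$, we have $\xi_t=\varepsilon z_t$ with $\mathbb Ez_t=0$, $\mathbb E[z_tz_t^\top]=I/d$, and $|z_t|\le K$.

The source paper's bounded isotropic noise satisfies the second assumption. All $O(\cdot)$ constants depend only on $\kappa,v,d,K$, and vector estimates are coordinatewise.

Define

$$(C(r),S(r))=\begin{cases}\big(\cos(\sqrt\kappa\,r),\ \sin(\sqrt\kappa\,r)/\sqrt\kappa\big)&\kappa>0,\\ (1,\ r)&\kappa=0,\\ \big(\cosh(\sqrt{-\kappa}\,r),\ \sinh(\sqrt{-\kappa}\,r)/\sqrt{-\kappa}\big)&\kappa<0.\end{cases}$$

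Then $C'=-\kappa S$, $S'=C$, and $C^2+\kappa S^2=1$. The coefficients in (1) are

$$\beta_{\det}=\frac1d+\frac{d-1}d\,C(v)^2,\qquad \sigma^2_{\rm noise}=\frac1d+\frac{d-1}d\,\frac{S(v)^2}{v^2}.$$

**Model spaces.** We use the standard description of the sphere and hyperboloid (Lee, 2018, Chs. 3 and 5). For $\kappa\ne0$, give $\mathbb R\times\mathbb R^d$ the form

$$\langle X,Y\rangle=x_0y_0/\kappa+x_1y_1+\dots+x_dy_d,\qquad Q(X)=\langle X,X\rangle.$$

The model $M_\kappa$ is the component of $\{Q=1/\kappa\}$ through $o=(1,0)$. Its geodesics from $o$ are

$$\exp_o(ru)=\big(C(r),\,S(r)u\big),\qquad |u|=1, \tag{2}$$

and its distance satisfies $\kappa\langle X,Y\rangle=C(\operatorname{dist}(X,Y))$. The *squared chord* is therefore

$$Q(X-Y)=h(\operatorname{dist}(X,Y)),\qquad h(r)=\frac{2(1-C(r))}{\kappa}=4S(r/2)^2. \tag{3}$$

Note that $h(r)=r^2+O(r^4)$ near $0$, and $h(r)\ge4r^2/\pi^2$ for every distance $r$ attained in $M_\kappa$. Set $M_0=\mathbb R^d$.

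To pass to a general $M$, we use the Killing–Hopf theorem: *every complete connected Riemannian manifold of dimension $d\ge2$ and constant curvature $\kappa$ has a locally isometric covering by $M_\kappa$* (Lee, 2018, Ch. 12). It serves only to identify the space. It is unnecessary for the source paper's examples $\mathbb S^2$, $\mathbb R^2$, $\mathbb H^2$, and $\mathrm{SO}(3)=M_{1/4}/\{\pm1\}$, which are already given in this form.

### 3.2 Main Ingredients: The Two Parts of the Chord

In this subsection $\kappa\neq0$. Let $n$ be the first coordinate vector of $\mathbb R^d$. Fix a unit vector $u\in\mathbb R^d$ and put $X=\exp_o(vu)$.

**Lemma 1 (Moving the Starting Point).** *Transport $vu$ along the geodesic $r\mapsto\exp_o(rn)$ up to $r=\delta$, and let $Y$ be the exponential of the transported vector. Then $Y-X=O(\delta)$ as $\delta\to0$, and for every $\delta\ge 0$,*

$$Q(Y-X)=\beta(u)\,h(\delta),\qquad \beta(u):=u_1^2+C(v)^2(1-u_1^2).$$

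*Proof.* Consider the rotation (a boost if $\kappa<0$)

$$R_r(x_0,\dots,x_d)=\big(C(r)x_0-\kappa S(r)x_1,\ \ S(r)x_0+C(r)x_1,\ \ x_2,\dots,x_d\big).$$

It preserves $Q$ and sends $o$ to $\exp_o(rn)$, so it is an isometry of $M_\kappa$. It sends $(0,n)$ to the velocity of this geodesic. It fixes the remaining coordinate vectors, which are constant tangent fields along the geodesic and hence parallel. Thus $R_\delta$ performs the parallel transport. Isometries commute with $\exp$, so $Y=R_\delta X=X+O(\delta)$.

In $Q(R_\delta X-X)$ the terms in $x_0x_1$ cancel, leaving

$$\Big(\frac{(C(\delta)-1)^2}{\kappa}+S(\delta)^2\Big)(x_0^2+\kappa x_1^2)=h(\delta)\,(x_0^2+\kappa x_1^2).$$

By (2), $x_0^2+\kappa x_1^2=C(v)^2+\kappa S(v)^2u_1^2=\beta(u)$. □

**Lemma 2 (Perturbing the Action).** *Let $\xi$ satisfy the noise assumption, and put $W=\exp_o(vu+\xi)-X$. Then*

$$W=O(\varepsilon),\qquad \mathbb EW=O(\varepsilon^2),\qquad \mathbb E\,Q(W)=\sigma^2_{\rm noise}\,\varepsilon^2+O(\varepsilon^3).$$

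*Proof.* Write $\xi=\xi_\parallel u+\xi_\perp$ with $\xi_\perp\perp u$. Up to $O(\varepsilon^2)$, the vector $vu+\xi$ has length $v+\xi_\parallel$ and direction $u+\xi_\perp/v$. Substituting in (2) gives

$$W=\Big(-\kappa S(v)\,\xi_\parallel,\ \ C(v)\,\xi_\parallel u+\frac{S(v)}v\,\xi_\perp\Big)+O(\varepsilon^2).$$

The leading term is linear in $\xi$, which proves the first two claims. Since $\kappa S^2+C^2=1$, we also get $Q(W)=\xi_\parallel^2+(S(v)/v)^2|\xi_\perp|^2+O(\varepsilon^3)$. Finally, $\mathbb E\xi_\parallel^2=\varepsilon^2/d$ and $\mathbb E|\xi_\perp|^2=(d-1)\varepsilon^2/d$. □

### 3.3 Error Recurrence

**Theorem 3 (Local Recurrence; Anonymous, 2027, Theorem 4).** *In the setting of Section 3.1, for sufficiently small $e_t$ and $\varepsilon$,*

$$\mathbb E[e_{t+1}^2\mid\mathcal F_t]=\beta_{\det}\,e_t^2+\sigma^2_{\rm noise}\,\varepsilon^2+O(e_t^4+e_t\varepsilon^2+\varepsilon^3).$$

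*In particular, conditioning on $e_t$ gives (1).*

*Proof.* Condition on $\mathcal F_t$ and write $\delta=e_t$. First let $M=M_\kappa$ with $\kappa\ne0$. Choose coordinates with the learner at $o$ and the expert at $\exp_o(\delta n)$, and write $\Gamma a_t=vu$. The expert moves to $Y$ and the learner to $X+W$. By (3),

$$h(e_{t+1})=Q(Y-X)-2\langle Y-X,\,W\rangle+Q(W). \tag{4}$$

The right side is $O(\delta^2+\varepsilon^2)$ for every realization. Hence $e_{t+1}=O(\delta+\varepsilon)$ and $e_{t+1}^2=h(e_{t+1})+O(\delta^4+\varepsilon^4)$. Now fix $u$ and average over the noise. The middle term of (4) becomes $-2\langle Y-X,\mathbb EW\rangle=O(\delta\varepsilon^2)$, so the two lemmas give

$$\mathbb E[e_{t+1}^2\mid\mathcal F_t,u]=\beta(u)\,\delta^2+\sigma^2_{\rm noise}\,\varepsilon^2+O(\delta^4+\delta\varepsilon^2+\varepsilon^3). \tag{5}$$

Because $\Gamma$ is a linear isometry, $u$ is uniform. Thus $\mathbb Eu_1^2=1/d$ and $\mathbb E\beta(u)=\beta_{\det}$, as required.

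On $M_0$ we have $e_{t+1}=|\delta n-\xi_t|$, whose mean square is exactly $\delta^2+\varepsilon^2$.

For general $M$, lift the connecting geodesic and both steps to $M_\kappa$. The covering commutes with transport and with $\exp$. The lifted endpoints are $O(\delta+\varepsilon)$ apart, and their distance equals $e_{t+1}$ once it is below the injectivity radius at $s^*_{t+1}$. That radius has a positive lower bound on the compact ball of radius $v$ about $s_t^*$. The bound is uniform over $M$ under the source paper's requirement that steps lie within the injectivity radius of $M$. □

### 3.4 Corollaries

The source paper's two consequences of the theorem concern the *reduced* model, in which the remainder is dropped. We recover both.

**Three regimes** (Corollary 5 there). The recurrence $m_{t+1}=\beta_{\det}m_t+\sigma_{\rm noise}^2\varepsilon^2$ with $m_0=0$ has the solution $m_T=\sigma_{\rm noise}^2\varepsilon^2\sum_{k<T}\beta_{\det}^k$. Moreover,

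$$\beta_{\det}=1-\kappa\,\frac{d-1}{d}\,S(v)^2\ \ge\ \frac1d .$$

So $m_T$ converges to $\sigma^2_{\rm noise}\varepsilon^2/(1-\beta_{\det})$ when $\kappa>0$ and $\sqrt\kappa\,v<\pi$. It equals $T\varepsilon^2$ when $\kappa=0$, and grows exponentially when $\kappa<0$ and $\varepsilon>0$.

**Orientation band** (Proposition 6 there). Equation (5) does not use direction averaging, and $u_1^2$ is the squared cosine of the angle between action and separation. Suppose only that $|\mathbb E[u_1^2\mid\mathcal F_t]-1/d|\le\eta$. Since

$$\beta(u)-\beta_{\det}=(1-C(v)^2)(u_1^2-1/d),$$

the conditional mean of $\beta(u)$ lies between $\beta_-=\max\{0,\beta_{\det}-\Delta\}$ and $\beta_+=\beta_{\det}+\Delta$, where $\Delta=|1-C(v)^2|\eta$. By induction, the reduced second moment lies between the solutions of the recurrences with factors $\beta_-$ and $\beta_+$ and the same initial value.

If we keep the chord as the measure of error, there is no remainder to drop.

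**Proposition 4 (Exact Chord Recurrence).** *In the setting of Section 3.1, let $M=M_\kappa$ with $\kappa\neq0$. Suppose the conditional law of $z_t$ is fixed and invariant under orthogonal maps. Then there are constants $\beta_\varepsilon=\beta_{\det}+O(\varepsilon^2)$ and $N_\varepsilon=\sigma^2_{\rm noise}\varepsilon^2+O(\varepsilon^3)$ such that, at every separation,*

$$\mathbb E[h(e_{t+1})\mid\mathcal F_t]=\beta_\varepsilon\,h(e_t)+N_\varepsilon .$$

The proof, in Appendix A, evaluates the middle term of (4). Starting from $e_0=0$, the actual process therefore satisfies $\mathbb Eh(e_T)=N_\varepsilon\sum_{k<T}\beta_\varepsilon^k$. For small $\varepsilon>0$ this has two consequences.

- If $\kappa>0$ and $\sqrt\kappa\,v<\pi$, then $\sup_T\mathbb Ee_T^2\le\frac{\pi^2}{4}N_\varepsilon/(1-\beta_\varepsilon)=O(\varepsilon^2)$.
- If $\kappa<0$, the mean squared chord grows exponentially for all time. Geodesic error cannot do so, since the triangle inequality gives $e_T\le(2v+K\varepsilon)T$. This agrees with the source paper's hyperbolic simulations, where the reduced recurrence overestimates large errors.

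## 4 DISCUSSION AND CONCLUSION

**Scope.** The proof relies on the linear models of constant curvature, which is the setting of the theorem. For variable curvature, Jacobi fields remain the natural tool. We make no claim about the source paper's experiments or its diagnostic for $L>0$.

**Conclusion.** The local recurrence is the expectation of the identity (4). Its first term is the displacement under a plane rotation, its last term comes from differentiating (2), and its middle term is small because the noise has mean zero.

## REFERENCES

Anonymous. Curvature sign determines geometric error-propagation regimes in behavioral cloning. Under review at *ICLR*, 2027.

John M. Lee. *Introduction to Riemannian Manifolds*. Springer, 2nd edition, 2018.

Oren Mangoubi and Aaron Smith. Rapid mixing of geodesic walks on manifolds with positive curvature. *The Annals of Applied Probability*, 28(4):2501–2543, 2018.

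Yann Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 256(3):810–864, 2009.

Mihai N. Pascu and Ionel Popescu. Couplings of Brownian motions of deterministic distance in model spaces of constant curvature. arXiv:1507.05202, 2015.

Stéphane Ross and J. Andrew Bagnell. Efficient reductions for imitation learning. In *AISTATS*, pp. 661–668, 2010.

Philip Schär and Thilo D. Stier. A dimension-independent bound on the Wasserstein contraction rate of a geodesic random walk on the sphere. arXiv:2309.09097, 2023.

## A PROOF OF PROPOSITION 4 (EXACT CHORD RECURRENCE)

Use the coordinates of Theorem 3. The identity (4) holds for every separation $\delta$. By orthogonal invariance, $N_\varepsilon:=\mathbb E[Q(W)\mid u]$ does not depend on $u$, and $\mathbb E[W\mid u]=(\lambda,\mu u)$ for scalars $\lambda,\mu$ that do not depend on $u$. None of these constants depends on $\delta$ or $t$. Lemma 2 gives $\lambda,\mu=O(\varepsilon^2)$ and the stated expansion of $N_\varepsilon$.

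Since $Y=R_\delta X$ and $X=(C(v),S(v)u)$,

$$\langle Y-X,(\lambda,\mu u)\rangle=\frac\lambda\kappa\Big[(C(\delta)-1)C(v)-\kappa S(\delta)S(v)u_1\Big]+\mu u_1\Big[S(\delta)C(v)+(C(\delta)-1)S(v)u_1\Big].$$

Now use $\mathbb Eu_1=0$, $\mathbb Eu_1^2=1/d$, and $C(\delta)-1=-\kappa h(\delta)/2$. The middle term of (4) has mean $\big(\lambda C(v)+\kappa\mu S(v)/d\big)h(\delta)$. By Lemma 1, the first term has mean $\beta_{\det}h(\delta)$. The proposition follows with

$$\beta_\varepsilon=\beta_{\det}+\lambda C(v)+\frac{\kappa\mu S(v)}d. \qquad\square$$
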